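\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\bigskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{center}
{\Large\bf How Small Can the First Stage Be? Sharp Thresholds for Two-Stage Adaptive Designs in the Emax Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:} When a pilot study is followed by a second stage whose size tends to infinity, the asymptotic covariance of the maximum likelihood estimator (MLE) is the mean of the inverse second stage information. For the Emax model with normal errors of known variance, we ask when the resulting variance for the non-linear parameter can be kept, uniformly over the parameter set, within a bounded factor of its value under the locally optimal design. Let $L$ be the logarithmic width of the range of that parameter, let $N$ be the pilot size times the smallest squared standardized effect, and let $L\to\infty$ with $N/L\to\rho>0$.

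If the mean responses at the two extreme doses range over disjoint compact intervals, then with $k$ interior doses in the second stage the best factor is bounded for $\rho>\rho_k$ and exponentially large in $L$ for $\rho<\rho_k$. An explicit recursion gives $\rho_1=8$, $\rho_2=16/3$, $\rho_3=4(\sqrt{17}-3)$, and $\rho_k\downarrow4$. Plugging in the MLE has threshold $16$. For $\rho<4$ the number of doses that is necessary and sufficient is asymptotic to $\log L/\artanh(\rho/4)$. The lower bounds hold for every fixed pilot design.

\section{Introduction}
An optimal design for a non-linear model depends on the parameter to be estimated. A two-stage experiment therefore starts with a pilot of $n_1$ observations, and usually takes the other $n_2$ observations according to the design that would be optimal if the pilot MLE were the true value.

Flournoy, May and Tommasi \cite{FMT}, extending the one-parameter work in \cite{LF,LYF}, analyse this procedure when $n_1$ is fixed and $n_2\to\infty$. They obtain a Gaussian mixture as the limit law of the final MLE. Its covariance is $\sigma^2\E[M(\xi_2,\theta)^{-1}]$, where $M(\xi_2,\theta)$ is the information matrix of the random second stage design. In their simulations for the Emax model, adaptation sometimes does worse than a fixed design, and they suggest correcting the bias of the pilot estimate. Here we determine how much can be obtained, in that model, from this or any other change of the pilot design and of the adaptation rule.

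Our criterion $V$ is the worst case, over the parameter set, of the above variance for the non-linear parameter divided by its value under the locally D-optimal design. Two numbers govern it: the logarithmic width $L$ of the range of the non-linear parameter, and the pilot size $N$ in signal-to-noise units. Suppose that $L\to\infty$, that $N/L\to\rho$, and that the mean responses at the extreme doses range over disjoint compact intervals. Then $V$ can be kept bounded if $\rho$ exceeds the threshold in the following table, and it grows exponentially in $L$ if $\rho$ is below it.

\begin{center}
\begin{tabular}{l|c}
Second stage design & Threshold\\ \hline
locally D-optimal at the pilot MLE & $16$\\
one interior dose, chosen by the best rule & $8$\\
two interior doses & $16/3\approx5.333$\\
three interior doses & $4(\sqrt{17}-3)\approx4.492$\\
four interior doses & $8(9-\sqrt{41})/5\approx4.155$
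\end{tabular}
\end{center}

\noindent Thus a better pilot estimator can halve the pilot size, and no estimator, bias-corrected or not, can do more. Any fixed number of additional doses saves less than another factor of two, because the thresholds decrease to $4$. Below this critical value $V$ can still be kept bounded, but it takes $(1+o(1))\log L/\artanh(\rho/4)$ doses. The critical value and the logarithmic law hold for any compact set of extreme responses on which the effect does not vanish.

The closest earlier work is the following. The efficiency of plug-in designs and the choice of $n_1$ are studied at a given parameter value in \cite{DBB,LYF}, and \cite{LFR} removes the mixture from the limit by random norming. McCallum and Bornkamp \cite{MB} find by simulation that a Bayesian second stage tends to beat the plug-in design after an early interim analysis. Braess and Dette \cite{BD} prove, for one-stage experiments, that maximin and Bayesian designs can need arbitrarily many support points as the parameter range widens. Yamin \cite{Y} bounds the minimax regret of pilot-based allocation between two arms. We know of no earlier result that relates the pilot size to the number of second stage doses.

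On a wide range the pilot resembles a change-point experiment. It is classical that the MLE is inefficient in such experiments \cite{IH}, and Puhalskii and Spokoiny \cite{PS} developed a minimax theory on the large deviation scale. The constants $8$ and $16$ are those that the two-point exponent of that literature suggests. Choosing $k$ doses is a form of list estimation \cite{Z}, where pigeonhole lower bounds are known \cite{LB}. Our main contributions are the thresholds for $k\ge2$, the critical value and the logarithmic law, together with their validity for all pilot designs.

Section \ref{S2} sets up the model, and Section \ref{S3} defines the procedures and studies the pilot likelihood. The theorems are in Section \ref{S4}. Section \ref{S5} gives bounds for finite $L$ with an example, and Section \ref{S6} lists some open points.

\section{Background and Notation}\label{S2}
An observation at dose $x\in[a,b]$, $0\le a<b$, is normal with known variance $\sigma^2$ and mean
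$$
\eta(x,\theta)=\theta_0+\theta_1\frac{x}{x+\theta_2},\qquad 0<\underline\theta\le\theta_2\le\overline\theta .
$$
Put $\ell=\log\{(a+\underline\theta)/(b+\underline\theta)\}$ and
$$
t=\log\frac{x-a}{b-x}-\ell,\qquad
\phi=\log\frac{a+\theta_2}{b+\theta_2}-\ell,\qquad
L=\log\frac{a+\overline\theta}{b+\overline\theta}-\ell .
$$
Then $t\in[-\infty,\infty]$ and $\phi\in[0,L]$. For example, if $a=0$, then $L=\log(1/\underline\theta)+O(1)$ as $\underline\theta\to0$. Let $A=\eta(a,\theta)/\sigma$ and $B=\eta(b,\theta)/\sigma$. Since $\{\eta(x,\theta)-\eta(a,\theta)\}/\{\eta(b,\theta)-\eta(x,\theta)\}=e^{t-\phi}$,
\begin{equation}\label{model}
\eta(x,\theta)/\sigma=A+(B-A)\Lambda(t-\phi),\qquad \Lambda(u)=\frac1{1+e^{-u}} .
\end{equation}
From now on responses are divided by $\sigma$, doses are identified with $t$, and
$$
\theta=(A,B,\phi)\in\Theta={\cal K}\times[0,L],\qquad \Delta=\min_{\cal K}|B-A|>0,
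$$
where ${\cal K}\subset\mathbb R^2$ is compact. We often use $\Lambda'(u)\le e^{-|u|}$.

A design $\xi$ is a finitely supported probability measure on the doses, and $S(\xi)\subset\mathbb R$ is its set of interior doses. Its information matrix $M(\xi,\theta)$ is the $\xi$-integral of the outer product of the gradient of \eqref{model}. Let $\xi^*(t)$ give weight $1/3$ to each of $-\infty$, $t$ and $+\infty$. In these coordinates the locally D-optimal design of \cite{DKBB} is $\xi^*(\phi)$. Define
$$
v(\xi,\phi)=\frac{[M(\xi,\theta)^{-1}]_{33}}{[M(\xi^*(\phi),\theta)^{-1}]_{33}},
$$
with $v=\infty$ if $M(\xi,\theta)$ is singular. Because $\phi$ is a function of $\theta_2$ alone, $v$ is also the ratio of the variances for $\theta_2$ in the original parametrization.

\begin{lemma}\label{Lv}
The ratio $v$ does not depend on $(A,B)$, and:
\begin{itemize}
\item[(a)] $v(\xi^*(t),\phi)=h(t-\phi)$, where $h(d)=(1+\cosh d)(1+2\cosh d)/6$ satisfies $e^{2|d|}/12\le h(d)\le e^{2|d|}$;
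\item[(b)] $v(\xi,\phi)\ge e^{2\dist(\phi,S(\xi))}/72$ and $\int_0^L v(\xi,\phi)^{-1}d\phi\le12$ for every $\xi$;
\item[(c)] if $\xi\ge\omega\xi'$ with $\omega>0$, then $v(\xi,\phi)\le v(\xi',\phi)/\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
With $z=\Lambda(t-\phi)$ and $q=z(1-z)=\Lambda'(t-\phi)$, the gradient is $(1-z,\,z,\,-(B-A)q)$. Hence $1/[M^{-1}]_{33}=(B-A)^2I(\xi)$, where
$$
I(\xi)=\min_{\beta_0,\beta_1}\int(q-\beta_0-\beta_1z)^2d\xi .
$$
This gives (c). For $\xi^*(t)$ the residual is the projection of $(0,q,0)$ on $(1-z,-1,z)$, so $I=q^2/\{6(1-q)\}$, which equals $1/72$ at $t=\phi$. Thus $v=1/(72I)$, and (a) follows from $1/q=2+2\cosh(t-\phi)$. Finally, $I(\xi)\le\int q^2d\xi$ and $\int_{\mathbb R}\Lambda'(u)^2du=1/6$ give (b).
\end{proof}

\section{Two-stage procedures and their risk}\label{S3}
A \emph{procedure} consists of non-random pilot doses $t_1\le\dots\le t_{n_1}$ and a measurable map from the vector $Y$ of independent pilot responses to a design $\xi_2$. Write $S=S(\xi_2)$ and $N=n_1\Delta^2$. The \emph{risk} of the procedure is
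$$
V=\sup_{\theta\in\Theta}\E_\theta\,v(\xi_2,\phi).
$$
For the plug-in rule, the expectation is the standardized asymptotic variance of \cite[Corollary 1]{FMT}, and we use the same functional for all rules. The limit $n_2\to\infty$ is therefore already taken. Our proofs concern $V$ itself and do not use the limit theorem.

Let $V_k$ be the infimum of $V$ over all procedures with $|S|\le k$. Let $V_{\rm ML}$ be its infimum over all pilots when $\xi_2=\xi^*(\hat\phi)$ and $\hat\theta$ maximizes the pilot likelihood over $\Theta$.

\subsection{Likelihood of the first stage}
The law $P_\theta$ of $Y$ is normal with mean $\mu_\theta$, identity covariance and density $p_\theta$. Put $D(\theta,\theta')=\|\mu_\theta-\mu_{\theta'}\|^2$. For parameter points $g_j$ and non-negative weights $w_j$ with sum one, completing the square gives
\begin{equation}\label{hell}
\int\prod_jp_{g_j}^{w_j}\,dy=\exp\Big\{-\frac12\sum_{j<l}w_jw_lD(g_j,g_l)\Big\}.
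\end{equation}
If $P$ and $P^*$ are normal with identity covariance and their means are at distance at most $r$, then
\begin{equation}\label{tilt}
P^*(E)\ge\delta\quad\Longrightarrow\quad P(E)\ge\frac\delta2\exp\big\{-r^2/2-r\sqrt{2/\delta}\big\}.
\end{equation}
Indeed, by Chebyshev's inequality, $dP/dP^*$ is at least the last exponential outside a set of $P^*$-probability at most $\delta/2$.

After a shift and possibly a sign change of the responses, we may assume that $(0,\Delta)\in\cal K$. In subscripts and in $D$, a number $u\in[0,L]$ stands for the parameter $(0,\Delta,u)$. To each pilot we attach the measure
$$
\nu(ds)=\Delta^2\sum_{l=1}^{n_1}\Lambda'(t_l-s)\,ds,\qquad \nu(\mathbb R)\le N .
$$

\begin{lemma}\label{Lnu}
(a) For $u_0<\dots<u_k$ in $[0,L]$ and real $z_1,\dots,z_k$,
$$
\Big\|\sum_{i=1}^kz_i(\mu_{u_i}-\mu_{u_{i-1}})\Big\|^2\le\sum_{i=1}^kz_i^2\,\nu[u_{i-1},u_i].
$$
In particular, $D(u,u')\le\nu[u,u']$ for $u<u'$.

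(b) Let $\kappa_1,\dots,\kappa_k>0$ have sum one, let $0<\rho''<\rho'$, and suppose $N\le\rho''L$. There are $u_0<\dots<u_k$ in $[0,L]$ and $d\ge cL$ such that $u_i-u_{i-1}=\kappa_id$ and $\nu[u_{i-1},u_i]\le\rho'\kappa_id$ for all $i$. Here $c>0$ depends only on $\rho'$, $\rho''$ and the $\kappa_i$.
\end{lemma}

\begin{proof}
(a) The numbers $e_{li}=\int_{u_{i-1}}^{u_i}\Lambda'(t_l-s)ds$ are non-negative and $\sum_ie_{li}\le1$. Hence $(\sum_ie_{li}z_i)^2\le\sum_ie_{li}z_i^2$. Multiply by $\Delta^2$ and sum over $l$.

(b) Call $\nu(J)/|J|$ the density of an interval $J$, and put $\kappa=\min_i\kappa_i$. Start with $J=[0,L]$ and cut it in the proportions $\kappa_i$. If all pieces have density at most $\rho'$, stop. Otherwise, since the density of $J$ is at most $\rho''$ and is the weighted mean of those of the pieces, some piece has a density lower than that of $J$ by at least $\kappa(\rho'-\rho'')$. Replace $J$ by this piece and repeat. There are at most $\rho''/\{\kappa(\rho'-\rho'')\}$ replacements, and each keeps at least a fraction $\kappa$ of the length.
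\end{proof}

Suppose that $\xi_2=\xi^*(\tilde\phi)$ for an arbitrary estimator $\tilde\phi$. For $u<u'$ we have $p_ue^{2|\tilde\phi-u|}+p_{u'}e^{2|\tilde\phi-u'|}\ge2\sqrt{p_up_{u'}}\,e^{u'-u}$. Integrating, and using \eqref{hell} and Lemmas \ref{Lv}(a) and \ref{Lnu}(a), we obtain
\begin{equation}\label{two}
V\ge\tfrac1{12}\exp\{u'-u-\nu[u,u']/8\},\qquad 0\le u<u'\le L .
\end{equation}

\section{Asymptotic Properties}\label{S4}
We use the following assumptions.

\begin{assumption}\label{A1}
The set $\cal K$ is fixed, $L\to\infty$ and $N/L\to\rho\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{A2}
${\cal K}=I_a\times I_b$, where $I_a$ and $I_b$ are disjoint compact intervals.
\end{assumption}

Inequalities are asserted for all large $L$. The positive constants $c$ and $C$ may change from line to line and depend on quantities held fixed, but not on $L$, on $\theta$ or on the pilot doses.

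Under A\ref{A2} our normalization reads $\max I_a=0$ and $\min I_b=\Delta$. With $H=\max I_b-\min I_a$, the coordinates of $\mu_\theta$ satisfy
\begin{equation}\label{step}
\mu_{\theta,l}\le He^{-|t_l-\phi|}\ \text{ if }t_l\le\phi,\qquad
\mu_{\theta,l}\ge\Delta-He^{-|t_l-\phi|}\ \text{ if }t_l\ge\phi .
\end{equation}
For $0<\delta<1/2$, the \emph{$\delta$-uniform pilot} takes $\lfloor\delta n_1\rfloor$ observations at each extreme dose and the other $n'$ at $t=L/n',2L/n',\dots,L$. Give $\Theta$ the distance
$$
|\theta-\theta'|^2=L(A-A')^2+L(B-B')^2+(\phi-\phi')^2,
$$
and let $G$ be a maximal subset of $\Theta$ whose points are at least $1$ apart. It is finite, and every $\theta$ is within distance $1$ of it. The third coordinate of $g\in G$ is denoted by $\phi_g$.

\begin{lemma}\label{Lup}
Assume A\ref{A1} and A\ref{A2}, use the $\delta$-uniform pilot, and let $0<\rho'<(1-2\delta)\rho$.
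\begin{itemize}
\item[(a)] $\rho'|\phi-\phi'|-C\le D(\theta,\theta')\le C|\theta-\theta'|^2$ on $\Theta\times\Theta$.
\item[(b)] For each fixed $\beta>0$, $\sup_\theta\sum_{g\in G}e^{-\beta D(\theta,g)}=O(1)$.
\item[(c)] Let $\xi_2=\sum_{t\in S}\omega_t\xi^*(t)$ and $W(\phi)=\min_{t\in S}e^{2|t-\phi|}/\omega_t$. If $\max_{g\in G}\E_gW(\phi_g)^\alpha=O(1)$ for a fixed $\alpha>1$, then $V=O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi\le\phi'$ and fix a large $T$. At least $(n'/L)(\phi'-\phi-2T)-1$ doses lie in $[\phi+T,\phi'-T]$, and by \eqref{step} the two means differ there by at least $\Delta-2He^{-T}$. Since $n'\Delta^2/L\to(1-2\delta)\rho$, including the extreme doses gives
\begin{equation}\label{sep}
D(\theta,\theta')\ge\rho'|\phi-\phi'|+\lfloor\delta n_1\rfloor\{(A-A')^2+(B-B')^2\}-C .
\end{equation}
The derivatives of $\mu_\theta$ in $A$ and $B$ have squared norm at most $n_1\le CL$. The derivative in $\phi$ has squared norm at most $H^2\sum_le^{-2|t_l-\phi|}\le C$. This proves (a).

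By \eqref{sep}, $D(\theta,g)\ge c|\theta-g|-C$. A ball of radius $r$ contains at most $(2r+1)^3$ points of $G$, and (b) follows.

For (c), take $g\in G$ with $|\theta-g|\le1$. Lemma \ref{Lv} gives $v(\xi_2,\phi)\le W(\phi)\le e^2W(\phi_g)$. By H\"older's inequality,
$$
\E_\theta W(\phi_g)\le\{\E_gW(\phi_g)^\alpha\}^{1/\alpha}\exp\{D(\theta,g)/(2\alpha-2)\},
$$
which is bounded by (a).
\end{proof}

The thresholds come from the midpoint discretization of the logistic differential equation.

\begin{lemma}\label{Lrho}
For each $k\ge1$ there is exactly one number $\rho_k$ for which there exist $0=s_0<s_1<\dots<s_k=1$ with
\begin{equation}\label{rec}
s_i-s_{i-1}=\frac{\rho_k}2\,m_i(1-m_i),\qquad m_i=\frac{s_{i-1}+s_i}2,\qquad i=1,\dots,k .
\end{equation}
The sequence $\rho_k$ decreases strictly to $4$. It starts with $8$, $16/3$, $4(\sqrt{17}-3)$, $8(9-\sqrt{41})/5$.
\end{lemma}

\begin{proof}
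The equations say $F(s_{i-1},s_i)=\rho_k$, where
$$
F(s,s')=\frac{8(s'-s)}{(s+s')(2-s-s')}=F(1-s',1-s),\qquad 0\le s<s'\le1 .
$$
Logarithmic differentiation shows that $F$ increases strictly in $s'$, so it decreases strictly in $s$. By induction on $i$, a larger value of $\rho_k$ forces larger $s_1,\dots,s_k$. This gives uniqueness, and hence the symmetry $s_{k-i}=1-s_i$.

Clearly $\rho_1=8$. Suppose that $\rho_k>4$ exists. As $F(s,s+)\le4$, for $r\in(4,\rho_k]$ the equations $F(s_{i-1},s_i)=r$ successively define $0<s_1(r)<\dots<s_k(r)\le1$. These are continuous and strictly increasing in $r$, with $s_k(\rho_k)=1$. The function $8/(1+s_k(r))-r$ is positive near $4$ and negative at $\rho_k$. Since $F(s,1)=8/(1+s)$, its zero is $\rho_{k+1}\in(4,\rho_k)$.

The first and last equations in \eqref{rec} give $1-m_1=m_k=4/\rho_k$. Hence $s_i-s_{i-1}\ge2(1-4/\rho_k)$ for all $i$, and summing gives $\rho_k\le8k/(2k-1)$. Finally, $\rho_k=8/(2-s_1)$. By symmetry, $s_1=1/2$ for $k=2$, $2s_1^2-5s_1+1=0$ for $k=3$, and $8s_1^2-14s_1+1=0$ for $k=4$.
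\end{proof}

\begin{theorem}\label{T1}
Assume A\ref{A1} and fix $k\ge1$.
\begin{itemize}
\item[(a)] If $\rho<\rho_k$, then $V_k\ge e^{cL}$ for some $c>0$.
\item[(b)] If $\rho>\rho_k$ and A\ref{A2} holds, then $V_k=O(1)$. This is attained by an equal mixture of at most $k$ designs $\xi^*(t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\lambda_i=s_i-s_{i-1}$ for $1\le i\le k$, $\lambda_0=\lambda_{k+1}=0$, and $w_j=(\lambda_j+\lambda_{j+1})/2$ for $0\le j\le k$. The $w_j$ are positive with sum one, and
\begin{equation}\label{wm}
\sum_{j<i}w_j=m_i,\qquad m_i(1-m_i)=2\lambda_i/\rho_k .
\end{equation}

(a) We look for $k+1$ parameter values that $k$ doses cannot serve. For $d\in\mathbb R^k$ let
$$
Q_j(d)=\sum_{i\le j}m_i^2d_i+\sum_{i>j}(1-m_i)^2d_i,\qquad 0\le j\le k .
$$
The linear map $d\mapsto(Q_{i-1}(d)+Q_i(d))_{i=1}^k$ has a matrix with positive entries. By \eqref{wm},
$$
\sum_i\lambda_i(Q_{i-1}+Q_i)=2\sum_jw_jQ_j=2\sum_im_i(1-m_i)d_i=\frac4{\rho_k}\sum_i\lambda_id_i .
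$$
So $(\lambda_i)$ is a positive left eigenvector. By the Perron--Frobenius theorem there is a positive right eigenvector $(\kappa_i)$, with sum one, for the same eigenvalue. Fix $\rho<\rho''<\rho'<\rho_k$ and apply Lemma \ref{Lnu}(b). We get $u_0<\dots<u_k$ whose gaps $d_i=u_i-u_{i-1}$ satisfy
\begin{equation}\label{gaps}
d_i\ge cL,\qquad \nu[u_{i-1},u_i]\le\rho'd_i,\qquad Q_{i-1}(d)+Q_i(d)=4d_i/\rho_k .
\end{equation}

Let $\Psi$ be the matrix with columns $(\mu_{u_i}-\mu_{u_{i-1}})/\sqrt{\rho'd_i}$. Its operator norm is at most one, by Lemma \ref{Lnu}(a). Let $Z\in\mathbb R^k$ be normal with identity covariance, mean
$$
z^{(j)}=(\sqrt{\rho'd_1},\dots,\sqrt{\rho'd_j},0,\dots,0)
$$
and density $f_j$. Let $U$ be independent of $Z$ and centred normal with covariance $I-\Psi\Psi^T$. Then $\mu_{u_0}+\Psi Z+U$ has law $P_{u_j}$. We may therefore regard $S$ as a function of $(Z,U)$, where the law of $U$ does not depend on $j$.

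Since $|S|\le k$, two consecutive points $u_{i-1},u_i$ share a nearest point of $S$, unless $S$ is empty. In either case $\dist(u_{i-1},S)+\dist(u_i,S)\ge d_i$ for some $i$. Lemma \ref{Lv}(b) and the inequality of the means give
\begin{equation}\label{pig}
72(k+1)V\ge\E_U\!\int\sum_jf_j(z)e^{2\dist(u_j,S)}dz\ge2\int\min_i\Big\{\sqrt{f_{i-1}(z)f_i(z)}\,e^{d_i}\Big\}dz .
\end{equation}
Let $z^*_i=(1-m_i)\sqrt{\rho'd_i}$, so that $\|z^*-z^{(j)}\|^2=\rho'Q_j(d)\le\rho'L$. On the unit ball around $z^*$ we have $f_j\ge c\exp\{-\rho'Q_j(d)/2-\sqrt{\rho'L}\}$. By \eqref{gaps}, on that ball
$$
\sqrt{f_{i-1}f_i}\,e^{d_i}\ge c\exp\big\{(1-\rho'/\rho_k)d_i-\sqrt{\rho'L}\big\}\qquad\text{for every }i .
$$
Together with \eqref{pig} and $d_i\ge cL$, this proves (a).

(b) Use Lemma \ref{Lup} with $\rho'>\rho_k$. Choose $\epsilon\in(0,1)$ so that $\alpha=(1-\epsilon)^2\rho'/\rho_k>1$, and put $\gamma=2\alpha/(1-\epsilon)$. A \emph{chain} is a sequence $g_0,\dots,g_k$ in $G$, with repetitions allowed, such that $d_i=\phi_{g_i}-\phi_{g_{i-1}}\ge0$ for all $i$. Define
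$$
\Gamma(y)=\max_{\rm chains}\ \min_{1\le i\le k}\sqrt{p_{g_{i-1}}(y)p_{g_i}(y)}\;e^{\gamma d_i/2}.
$$
Constant chains show that $\Gamma\ge p_g$ for all $g\in G$. Attach to $g$ the closed interval with centre $\phi_g$ and radius $\gamma^{-1}\log(\Gamma/p_g)$. No $k+1$ of these intervals are pairwise disjoint: listed from left to right, they would give a chain all of whose terms exceed $\Gamma$.

Now apply the classical greedy method for piercing intervals. Select the smallest right endpoint, discard the intervals that contain it, and repeat. The intervals whose endpoints are selected are disjoint. Hence the selected set $S$ has at most $k$ points, and
$$
p_g\,e^{\gamma\dist(\phi_g,S)}\le\Gamma\qquad\text{for all }g\in G .
$$
Let $\xi_2$ be the equal mixture of the $\xi^*(t)$, $t\in S$. Bounding the minimum in $\Gamma$ by the geometric mean with weights $\lambda_i$, we find
$$
\E_ge^{2\alpha\dist(\phi_g,S)}\le\int p_g^\epsilon\,\Gamma^{1-\epsilon}dy
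\le\sum_{\rm chains}e^{\alpha\sum_i\lambda_id_i}\int p_g^\epsilon\prod_{j=0}^kp_{g_j}^{(1-\epsilon)w_j}dy .
$$
By \eqref{hell}, the logarithm of the last integral is
$$
-\frac{(1-\epsilon)^2}2\sum_{j<l}w_jw_lD(g_j,g_l)-\frac{\epsilon(1-\epsilon)}2\sum_jw_jD(g,g_j).
$$
Lemma \ref{Lup}(a) and \eqref{wm} give
$$
\sum_{j<l}w_jw_lD(g_j,g_l)\ge\rho'\sum_im_i(1-m_i)d_i-C=\frac{2\rho'}{\rho_k}\sum_i\lambda_id_i-C .
$$
The terms in $\sum_i\lambda_id_i$ cancel by the choice of $\alpha$. What remains is
$$
\E_ge^{2\alpha\dist(\phi_g,S)}\le C\prod_{j=0}^k\ \sum_{g_j\in G}e^{-\epsilon(1-\epsilon)w_jD(g,g_j)/2},
$$
which is bounded by Lemma \ref{Lup}(b). Since $W(\phi)\le ke^{2\dist(\phi,S)}$, Lemma \ref{Lup}(c) completes the proof.
\end{proof}

For $\rho\le4$, Theorem \ref{T1} excludes every fixed number of doses. The next result gives the number that is needed when $\rho<4$.

\begin{theorem}\label{T2}
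Assume A\ref{A1} with $\rho<4$, and let $k$ depend on $L$.
\begin{itemize}
\item[(a)] If $\limsup k/\log L<1/\artanh(\rho/4)$, then $V_k\to\infty$.
\item[(b)] If $\liminf k/\log L>1/\artanh(\rho/4)$ and A\ref{A2} holds, then $V_k=O(1)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that along a subsequence there are procedures with $|S|\le k$ and $V\le V_0<\infty$. Fix $\rho<\rho''<\rho'<4\tau<4$.

We first find a point around which the pilot is sparse on both sides and at almost all scales. Put $f_r^+(u)=\nu[u,u+r]/r$ and $f_r^-(u)=f_r^+(u-r)$. The one-sided maximal inequality of F.~Riesz \cite{R} states that $\{u:\sup_{r>0}f_r^+(u)>\rho''\}$ has Lebesgue measure at most $\nu(\mathbb R)/\rho''$. Hence, for a small fixed $\epsilon>0$, the set
$$
{\cal U}=\{u\in[\epsilon L,(1-\epsilon)L]:f_r^+(u)\le\rho''\text{ for all }r>0\}
$$
has measure at least $\epsilon L$. Let $J(r)=\int_{\mathbb R}(1-e^{-f_r^+(u)})du$, so that $0\le J(r)\le N$. Since $f_{2r}^+(u-r)=\{f_r^+(u)+f_r^-(u)\}/2$,
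$$
J(2r)-J(r)=\frac12\int_{\mathbb R}\big(e^{-f_r^+(u)/2}-e^{-f_r^-(u)/2}\big)^2du .
$$
The integral of the left side with respect to $dr/r$ telescopes and is at most $N\log2$. So some $u\in\cal U$ satisfies
$$
\int_0^\infty\big(e^{-f_r^+(u)/2}-e^{-f_r^-(u)/2}\big)^2\frac{dr}r\le\frac{2N\log2}{\epsilon L}\le C .
$$
Where $f_r^-(u)>\rho'$, the integrand is at least $(e^{-\rho''/2}-e^{-\rho'/2})^2$. These radii therefore have bounded $dr/r$-measure. By Lemma \ref{Lnu}(a), for each fixed $r_0>0$ the set
$$
{\cal R}=\{r\in\mathbb R:\ r_0\le|r|\le\epsilon L,\ D(u,u+r)\le\rho'|r|\}
$$
has $dr/|r|$-measure at least $2\log L-C$.

Fix $\delta\in(0,1)$ and let $E_r=\{\dist(u+r,S)>\tau|r|\}$. If $r\in\cal R$ and $P_u(E_r)\ge\delta$, then \eqref{tilt} and Lemma \ref{Lv}(b), applied at the parameter $u+r$, give
$$
V_0\ge\frac{\delta}{144}\exp\big\{(2\tau-\rho'/2)|r|-\sqrt{2\rho'|r|/\delta}\big\}.
$$
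This is impossible once $r_0$ is a large enough constant. Thus $P_u(E_r)<\delta$ on $\cal R$. On the other hand, for a single dose $t$ the set $\{r\ne0:|u+r-t|\le\tau|r|\}$ has $dr/|r|$-measure at most $\log\{(1+\tau)/(1-\tau)\}=2\artanh\tau$. By Fubini's theorem,
$$
2k\artanh\tau\ge\int_{\cal R}\{1-P_u(E_r)\}\frac{dr}{|r|}\ge(1-\delta)(2\log L-C).
$$
For $\delta$ near $0$ and $\tau$ near $\rho/4$, this contradicts the hypothesis.

(b) Choose $0<\tau<\rho/4$ with $\liminf k/\log L>1/\artanh\tau$. Use Lemma \ref{Lup} with $\rho'>4\tau$, and fix $\gamma\in(2\tau,\rho'/2)$. Choose $\epsilon>0$ and $\alpha\in(1,2]$ such that
$$
\beta:=\epsilon\{(1-2\epsilon)\rho'/2-\gamma\}>0,\qquad 2\tau\alpha<(1-\epsilon)\gamma .
$$
Let $\hat g$ maximize $p_g(Y)$ over $G$, write $\tilde\phi=\phi_{\hat g}$, and put
$$
R=1+\max\big\{|\phi_g-\tilde\phi|:\ g\in G,\ p_ge^{\gamma|\phi_g-\tilde\phi|}\ge p_{\hat g}\big\}.
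$$
Let the true parameter be $g\in G$. Consider the event that $\hat g=g'$ and that this maximum is attained at $g''$. On it $R=1+r$ with $r=|\phi_{g'}-\phi_{g''}|$, and $p_g\le p_g^\epsilon\,p_{g'}^{1-2\epsilon}(p_{g''}e^{\gamma r})^\epsilon$. By \eqref{hell} and Lemma \ref{Lup}(a), its probability is at most
$$
C\exp\{-\beta r-cD(g,g')-cD(g,g'')\}.
$$
Summing over $g'$ and $g''$ with Lemma \ref{Lup}(b) gives $\E_ge^{\beta R}\le C$.

Fix an integer $K\ge2/\beta$ and put $q=(1+\tau)/(1-\tau)$. Let $\xi_2$ be the mixture of designs $\xi^*(t)$ with
\begin{itemize}
\item[-] weight $1/(4K+2)$ at each $t=\tilde\phi+jR/K$, $|j|\le K$;
\item[-] weight $2^{-j-3}$ at each $t=\tilde\phi\pm q^j$, $0\le j\le\lceil\log L/\log q\rceil$;
\item[-] the remaining weight at $t=\tilde\phi$.
\end{itemize}
It has at most $\log L/\artanh\tau+O(1)\le k$ interior doses.

Now let $r=|\phi_g-\tilde\phi|$. If $r\le R$, then $W(\phi_g)^\alpha\le Ce^{\alpha R/K}\le Ce^{\beta R}$, which has bounded mean. If $r>R$, then $1<r\le L$, and one of the two powers of $q$ adjacent to $r$ is within $\tau r$ of it. Hence
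$$
W(\phi_g)^\alpha\le Cr^Ce^{2\tau\alpha r}\le Ce^{(1-\epsilon)\gamma r}.
$$
In this case the definition of $R$ gives $p_g<p_{\hat g}e^{-\gamma r}$, so that $p_gW(\phi_g)^\alpha\le Cp_g^\epsilon p_{\hat g}^{1-\epsilon}$. The contribution of $\{r>R\}$ to $\E_gW(\phi_g)^\alpha$ is therefore at most $C\sum_{g'\in G}e^{-\epsilon(1-\epsilon)D(g,g')/2}$. Parts (b) and (c) of Lemma \ref{Lup} complete the proof.
\end{proof}

\begin{corollary}\label{C1}
Assume only A\ref{A1}. There is a fixed $k$ with $V_k=O(1)$ if and only if $\rho>4$. Moreover, Theorem \ref{T2}(b) holds without A\ref{A2}.
\end{corollary}

\begin{proof}
The necessity of $\rho>4$ follows from Theorem \ref{T1}(a). For the upper bounds, fix a small $\delta>0$ and a finite $\delta$-net of $\cal K$ in the maximum norm. The square of half-side $3\delta$ around each net point satisfies A\ref{A2}, with a gap of at least $\Delta-6\delta$ between its two intervals.

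Reserve $\lfloor\delta n_1\rfloor$ observations at each extreme dose, and select the square whose centre is closest to their two sample means. It contains $(A,B)$ except with probability at most $4\exp\{-\delta^2\lfloor\delta n_1\rfloor/2\}\le e^{-c_0L}$, for some $c_0>0$. Allocate the other observations as a $\delta$-uniform pilot. For these observations and for each square, Lemma \ref{Lup} holds with any $\rho'<(1-2\delta)^2(1-6\delta/\Delta)^2\rho$. The constructions in Theorems \ref{T1}(b) and \ref{T2}(b) use the pilot only through that lemma, so for small $\delta$ they apply to each square.

Apply the relevant construction to the selected square. Mix the result, in equal parts, with the average of the designs $\xi^*(t)$ at the midpoints of $K$ equal subintervals of $[0,L]$, where $K\ge1/c_0$ is fixed. This adds at most $K$ doses. The selection is independent of the other observations, so a correct selection contributes $O(1)$ to the risk. By Lemma \ref{Lv}, a wrong one contributes at most $2Ke^{L/K}e^{-c_0L}\le2K$.
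\end{proof}

\noindent\textbf{Remark.} Assumption A\ref{A2} cannot be dropped from Theorem \ref{T1}(b). If $\cal K$ also contains $(\Delta/2,3\Delta/2)$, the means under $(0,\Delta,0)$ and $(\Delta/2,3\Delta/2,L)$ differ by at most $\Delta/2$ at every dose. The argument for \eqref{two}, with Lemma \ref{Lv}(b), then gives $V_1\ge e^{L-N/32}/72$.
\bigskip

It remains to place the rule studied in \cite{FMT} on the same scale.

\begin{theorem}\label{T3}
Assume A\ref{A1} and A\ref{A2}. If $\rho>16$, then $V_{\rm ML}=O(1)$. If $\rho<16$, then $V_{\rm ML}\ge e^{cL}$ for some $c>0$.
\end{theorem}

\begin{proof}
Let $\zeta$ be a standard normal vector in $\mathbb R^{n_1}$.

Suppose that $\rho>16$. Use Lemma \ref{Lup} with $\rho'>16$, and write $Y=\mu_\theta+\zeta$. For $g\in G$ put $r=D(\theta,g)^{1/2}$ and
$$
X_g=\sup\{\langle\zeta,\mu_{\theta'}-\mu_\theta\rangle:\ \theta'\in\Theta,\ |\theta'-g|\le1\}.
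$$
By Lemma \ref{Lup}(a), the increments of this process are dominated by those of a linear Gaussian process on a ball of bounded radius in $\mathbb R^3$. The Sudakov--Fernique inequality gives $\E X_g\le C$. The variances are at most $(r+C)^2$, so the Borell inequality gives $P(X_g\ge\E X_g+s)\le\exp\{-s^2/(2(r+C)^2)\}$ for $s>0$; see \cite[Chapter 2]{AT} for both inequalities.

If $|\hat\theta-g|\le1$, then $\|Y-\mu_{\hat\theta}\|\le\|\zeta\|$ implies $X_g\ge D(\theta,\hat\theta)/2\ge(r-C)_+^2/2$. This event therefore has probability at most $Ce^{-r^2/8+Cr}$. On it, $v\le e^{2|\hat\phi-\phi|}\le Ce^{2r^2/\rho'}$. Since $2/\rho'<1/8$, the sum over $g$ is bounded by Lemma \ref{Lup}(b).

Now suppose that $\rho<\rho'<16$, and take any pilot. Choose $\epsilon\in(0,1/2)$ with $2(1-\epsilon)>(1+2\epsilon)^2\rho'/8$, and then a large integer $K$. Lemma \ref{Lnu}(b) gives an interval $[u,u']$ of length $d\ge cL$, cut into $K$ pieces of length $T=d/K$ and of $\nu$-measure at most $\rho'T$. If one piece has measure at most $T$, then \eqref{two} gives $V\ge e^{7T/8}/12$ and we are done. So assume that each has measure greater than $T$. Note that $Le^{-T}\to0$.

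Put $y^*=\mu_{u'}+(\frac12-\epsilon)(\mu_u-\mu_{u'})$. For every $\theta\in\Theta$,
\begin{equation}\label{mid}
\|y^*-\mu_\theta\|^2-\|y^*-\mu_{u'}\|^2
=2\epsilon D(\theta,u')+(1-2\epsilon)\langle\mu_\theta-\mu_{u'},\mu_\theta-\mu_u\rangle .
\end{equation}
We bound both terms from below, uniformly over $\theta$ with $\phi\le u'-\epsilon d$.
\begin{enumerate}
\item The interval $[\phi+2T,u'-2T]$ contains at least $\epsilon K-5$ pieces, so its measure is at least $\epsilon d-5T$. Doses outside $[\phi+T,u'-T]$ contribute at most $Ne^{-T}$ to this measure. Each dose inside contributes at most $\Delta^2$ to it and, by \eqref{step}, at least $(\Delta-2He^{-T})^2$ to $D(\theta,u')$. Hence $D(\theta,u')\ge\epsilon d-5T-o(1)$.
\item The $l$th term of the inner product is negative only if $0\le\mu_{u',l}<\mu_{\theta,l}<\mu_{u,l}\le\Delta$. By \eqref{step}, its modulus is then at most
$$
He^{-|t_l-\phi|}\,\Delta\int_u^{u'}\Lambda'(t_l-s)\,ds .
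$$
Sum over $l$. The range $|s-\phi|\le T$ is covered by three pieces and contributes at most $3\rho'TH/\Delta$. Elsewhere use $e^{-|t_l-\phi|}\Lambda'(t_l-s)\le e^{-|s-\phi|}$, which gives at most $2H\Delta n_1e^{-T}=o(1)$.
\end{enumerate}
Thus \eqref{mid} is at least $2\epsilon^2d-(5+3\rho'H/\Delta)d/K-o(1)$, which exceeds $\epsilon^2d$ if $K$ was chosen large enough.

Let $P^*$ be the law of $y^*+\zeta$. The coordinates of each $\mu_\theta$ are monotone, so summation by parts gives
$$
\sup_\theta|\langle\zeta,\mu_\theta\rangle|\le2H\max_j|\zeta_1+\dots+\zeta_j| .
$$
By Kolmogorov's inequality this is $O_P(\sqrt L)$. Hence, with $P^*$-probability at least $1/2$, the parameter $u'$ fits the data better than every $\theta$ with $\phi\le u'-\epsilon d$, and then $\hat\phi-u>(1-\epsilon)d$. Since $\|y^*-\mu_u\|^2\le(1+2\epsilon)^2\rho'd/4$, \eqref{tilt} and Lemma \ref{Lv}(a) yield
$$
V\ge c\exp\big\{2(1-\epsilon)d-(1+2\epsilon)^2\rho'd/8-C\sqrt L\big\}.
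$$
The result follows from the choice of $\epsilon$ and $d\ge cL$.
\end{proof}

\section{Example: a pilot of 27 observations}\label{S5}
The theorems are asymptotic in $L$, but the cost of a locally optimal second stage can be seen at ordinary sizes.

\begin{proposition}\label{P1}
For all $n_1\ge1$, $L>0$ and compact $\cal K$ with $\Delta>0$:
\begin{itemize}
\item[(a)] every procedure has $V\ge L/(16\lceil N\rceil)$;
\item[(b)] a second stage that ignores the pilot attains $V\le Kh(L/(2K))\le L+2$, where $K=\lceil L/2\rceil$;
\item[(c)] if $\xi_2=\xi^*(\tilde\phi)$ for some estimator $\tilde\phi$, then $V\ge e^{L-N/8}/12$. If in addition the pilot has a single interior dose and $N\ge1$, then $V\ge e^{L/2}/(14N)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We may assume $V<\infty$. Some interval $J\subset[0,L]$ of length $L/\lceil N\rceil$ has $\nu(J)\le1$. For $u,u_0\in J$, \eqref{hell}, Lemma \ref{Lnu}(a) and the Cauchy--Schwarz inequality give
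$$
e^{-1/4}\le\Big(\int\sqrt{p_up_{u_0}}\,dy\Big)^2\le V\,\E_{u_0}[1/v(\xi_2,u)].
$$
Integrating over $u\in J$ with Lemma \ref{Lv}(b), we get $e^{-1/4}|J|\le12V$.

(b) Average the designs $\xi^*(t)$ at the midpoints of $K$ equal subintervals of $[0,L]$. Then use Lemma \ref{Lv} and $h(1)<2$.

(c) The first bound is \eqref{two} for $[0,L]$. For the second we may assume $\log N<L/2$, because $h\ge1$. There is a subinterval of $[0,L]$ of length $L/2-\log N$ at distance at least $\log N$ from the interior pilot dose. Its $\nu$-measure is at most one. Apply \eqref{two} and note that $12e^{1/8}<14$.
\end{proof}

The simulations in \cite{FMT} use $n_1=27$, $\theta_2\in[0.015,1500]$ and $\sigma=0.1,0.25,0.5$. For illustration take $[a,b]=[0,150]$, so that $L\approx9.115$. Take $0.4$ as the smallest effect $\eta(b,\theta)-\eta(a,\theta)$; this is about the effect at their values $\theta_1=0.467$, $\theta_2=25$. The three noise levels then give $N/L\approx47$, $7.6$ and $1.9$, so the thresholds fall within the range of those settings.

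For $\sigma=0.5$ we have $N=17.28$. By Proposition \ref{P1}(c), every locally D-optimal second stage has $V>87$, whatever the pilot design and the estimator. By part (b), a design with five interior doses that ignores the pilot has $V<8$. These are worst-case values for $n_2=\infty$; they do not predict mean squared errors at particular parameter values and finite $n_2$.

Part (c) also shows why the pilot must be spread out. With a three-point locally optimal pilot, as in \cite{FMT}, a locally D-optimal second stage has bounded risk only if $N$ is at least of order $e^{L/2}$. With a uniform pilot and under A\ref{A2}, order $L$ is enough.

\section{Conclusions}\label{S6}
For the Emax model on a wide parameter range, the variance formula of \cite{FMT} leads to an exact trade-off between the size of the pilot and the number of second stage doses. Under A\ref{A1} and A\ref{A2}, the best replacement for the pilot MLE lowers the threshold from $16$ to $8$, and further doses lower it along the sequence $\rho_k$. For any compact $\cal K$ with $\Delta>0$, a fixed number of doses can give bounded risk exactly when $\rho>4$, and for $\rho<4$ the number needed is asymptotic to $\log L/\artanh(\rho/4)$.

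We have not settled the boundary cases $\rho=\rho_k$ and $\rho=16$, the exact thresholds for fixed $k$ without A\ref{A2}, or the best constants in the bounds $V=O(1)$. Pilots whose doses are themselves chosen sequentially are also outside the scope of our lower bounds.

\end{document}
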